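# Competing with tame prediction rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much harder square-loss regression becomes when the examples are chosen by an adversary rather than drawn independently. For convex benchmark classes there is a sharp threshold. If the class can be learned from i.i.d. examples at the rate $N^{-\beta}$ with $2/3<\beta<1$, then some on-line algorithm has average regret $O(N^{-\beta})$ on every sequence of examples. At $\beta=2/3$, on-line learning can be impossible. For the unit ball of a Banach function space of Rademacher type $q$, the threshold moves to $2/(2+q)$ and is again sharp. The upper bounds follow from one inequality, which bounds adversarial regret in terms of i.i.d. regret over longer horizons. In the same range, the sequential fat-shattering dimension obeys the same power bounds as the ordinary one, and the i.i.d. rate is attained under pure differential privacy.

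## 1 Introduction

This section is informal, and two classes of functions on $[0,1]$ will illustrate it: the Lipschitz functions and the functions of bounded variation. A statistician with $N$ independent examples finds their unit balls equally hard, since both are learned at the rate $N^{-2/3}$ under the square loss. For an on-line predictor facing an adversary they are very different. Average regret $O(N^{-2/3})$ is attainable against the first class [9, 20]. Against the second, the average regret cannot be made to vanish, because the adversary can position a jump by bisection (cf. [15]).

Vovk [25] bounded on-line regret against a Banach function space in terms of the modulus of convexity of the space. He then deduced statistical guarantees by the on-line-to-batch conversion of [5]. He later obtained other bounds from metric entropy in the supremum norm [26], and these were improved by chaining [9]; for Besov spaces see also [17]. Rakhlin and Sridharan [20] described the regret of general classes through sequential entropy. They observed that the on-line and statistical rates agree whenever this entropy matches the ordinary one.

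That leaves open when the two entropies match. The match is usually checked class by class, through the supremum norm. A general comparison of on-line and statistical complexity is available in UMD spaces [8], but it concerns Rademacher averages and does not give rates faster than $N^{-1/2}$.

We show that bounded variation is the extreme case. *Every convex class that is statistically easier, by any power of $N$, is learnable on-line at its statistical rate.* The assumption concerns only a very benign statistical problem: the distribution of the objects is known, the model is correctly specified, and the labels are binary. The conclusion holds for arbitrary sequences, and no logarithmic factors are lost. Convexity cannot be dropped: indicators of half-lines have logarithmic cumulative regret on i.i.d. examples and linear regret against an adversary.

The geometry of the ambient Banach space enters through its Rademacher type $q\in[1,2]$. If the $L^2$ entropy of the unit ball is $O(\epsilon^{-r})$, uniformly over distributions, our condition reads $r<q$. For the Sobolev spaces $W^{s,p}([0,1])$ with $p\le2$, this is exactly the imbedding condition $s>1/p$. At $r=q\in(1,2)$ we construct uniformly convex spaces for which the on-line rate drops abruptly to the one guaranteed in [25].

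The difficulty is that a net in $L^2(P)$ is accurate only at typical objects, and the adversary can go wherever the approximation error of the best rule is large. We replace that error by additive noise that is *independent of the rule*. To build the noise, we add up many independent random rules and approximate their partial sums over dyadic blocks. Convexity keeps these sums in multiples of the class, and the cost of describing a sum is shared among its summands (§4). The result is a single prior for which exponential weighting attains the statistical rate on all sequences (§5). The prior comes from a minimax argument, and we make no claim of computational efficiency.

## 2 Main result

Let $\mathbf X$ be a non-empty set. On round $n=1,2,\dots$, Reality presents an object $x_n\in\mathbf X$, Predictor responds with $\mu_n\in\mathbb R$, and Reality reveals a label $y_n\in[-1,1]$. The cumulative regret to a prediction rule $D:\mathbf X\to\mathbb R$ is
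$$
\operatorname{Reg}_N(D):=\sum_{n=1}^N(y_n-\mu_n)^2-\sum_{n=1}^N(y_n-D(x_n))^2 .
$$

As in [25], the benchmark is a Banach space $\mathcal F$ of real functions on $\mathbf X$ whose evaluation functionals are uniformly bounded. We write $U$ for its closed unit ball and scale the norm so that
$$
|f(x)|\le 1/2\qquad(f\in U,\ x\in\mathbf X). \tag{1}
$$
The *adversarial regret* is
$$
R_{\rm adv}(N):=\inf_{\text{algorithms}}\ \sup_{x_1,y_1,\dots,x_N,y_N}\ \sup_{D\in U}\operatorname{Reg}_N(D).
$$

Let $P$ be a finitely supported probability measure on $\mathbf X$, and let $\|\cdot\|_P$ be the seminorm of $L^2(P)$. For $D\in U$, the *source $(P,D)$* produces independent examples in which $x_n\sim P$ and $y_n\in\{-1,1\}$ has conditional mean $D(x_n)$. The *i.i.d. regret* is
$$
R_{\rm iid}(N):=\sup_P\ \inf_{\text{algorithms}}\ \sup_{D\in U}\mathbb E_{P,D}\operatorname{Reg}_N(D).
$$
Here the algorithm may depend on $P$. Since
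$$
\mathbb E_{P,D}\operatorname{Reg}_N(D)=\sum_{n=1}^N\mathbb E_{P,D}(\mu_n-D(x_n))^2, \tag{2}
$$
the function $R_{\rm iid}$ is non-negative and non-decreasing. For real $t>0$ we put $R_{\rm iid}(t):=R_{\rm iid}(\lceil t\rceil)$.

### Main theorem

Fix $q\in[1,2]$ and $T\ge1$ such that
$$
\mathbb E\Bigl\|\sum_{i=1}^n\sigma_if_i\Bigr\|_{\mathcal F}^2\le T^2n^{2/q}
\qquad(n\ge1,\ f_1,\dots,f_n\in U), \tag{3}
$$
where the $\sigma_i$ are independent fair signs. *Every* space satisfies (3) with $q=T=1$. A space of Rademacher type $q$ satisfies it with that $q$ and some $T$ ([16], §9.2). Define
$$
\Psi(t):=\sum_{k=0}^\infty2^{-k}R_{\rm iid}\bigl(T^2\,2^{k(1+2/q)}\,t\bigr). \tag{4}
$$
This function is non-decreasing and satisfies $\Psi(2^{1+2/q}t)\le2\Psi(t)$, so it is finite either everywhere or nowhere.

**Theorem 1.** *For all $N\ge1$,*
$$
R_{\rm iid}(N)\le R_{\rm adv}(N)\le27\,\Psi(N)+24. \tag{5}
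$$
*Moreover, one prediction algorithm guarantees, for all sequences of examples, all $N$, and all $D\in\mathcal F$,*
$$
\operatorname{Reg}_N(D)\le27\,\Psi(t)+32\ln\log_2t+24,
\qquad t:=8N\max(1,\|D\|_{\mathcal F})^2. \tag{6}
$$

The proof occupies §§4–5. Without any geometric assumption, (5) reads
$$
R_{\rm adv}(N)\le27\sum_{k=0}^\infty2^{-k}R_{\rm iid}(8^kN)+24. \tag{7}
$$
Inequality (7) also holds when $U$ is an arbitrary convex set of functions satisfying (1); see the remarks at the end of §5.

### The threshold

**Corollary 1.** *Let $0\le a<q/(q+2)$. Let $\phi:[1,\infty)\to[1,\infty)$ satisfy $\phi(\lambda t)\le C\lambda^a\phi(t)$ for some $C$ and all $\lambda,t\ge1$. Then*
$$
R_{\rm adv}(N)=O(\phi(N))\iff R_{\rm iid}(N)=O(\phi(N)).
$$

**Proof.** If $R_{\rm iid}=O(\phi)$, the $k$th term of $\Psi(N)$ is $O(2^{-k(1-a(1+2/q))}\phi(N))$, uniformly in $k$ and $N$. Sum over $k$ and use (5). The converse is the first inequality in (5). ∎

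The corollary covers the rates $N^b\ln^c(eN)$ with $0\le b<q/(q+2)$ and $c\ge0$. In particular, suppose that $D\in U$ can be estimated from $n$ examples with mean squared $\|\cdot\|_P$-error $O(n^{-\beta})$, uniformly over the sources $(P,D)$, where $2/(2+q)<\beta<1$. By (2), $R_{\rm iid}(N)=O(N^{1-\beta})$. Hence $R_{\rm adv}(N)/N=O(N^{-\beta})$, as stated in the abstract.

The next theorem, proved in §6, shows that the threshold cannot be improved. Recall that the modulus of convexity $\delta_{\mathcal F}(\epsilon)$ is the infimum of $1-\|f+g\|_{\mathcal F}/2$ over unit vectors $f,g$ at distance $\epsilon$.

**Theorem 2.** *Let $q\in[1,2)$ and $1/p+1/q=1$. There is a space $\mathcal F$ on a countable set, satisfying (1) and (3) with $T=1$, for which*
$$
R_{\rm iid}(N)=O\bigl(N^{q/(q+2)}\bigr),\qquad R_{\rm adv}(N)\ge N^{1/q}/4 .
$$
*If $q>1$, it also satisfies $\delta_{\mathcal F}(\epsilon)\ge(\epsilon/2)^p/p$ for all $\epsilon\in(0,2]$.*

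The last condition is the hypothesis of Theorem 1 in [25], which gives average regret $O(N^{-1/p})$. That rate is therefore exact for these spaces, although their i.i.d. rate is faster than $N^{-1/2}$. For $q=1$ the adversarial regret is linear. The case $q=2$ is discussed in §3.

### A prior that does not depend on the source

Theorem 1 rests on the following structural result, proved in §5. We give $\mathbb R^{\mathbf X}$ the product $\sigma$-algebra, write $\operatorname{KL}$ for relative entropy, and set
$$
v(t):=16\,\Psi(t)/t,\qquad\kappa(t):=\tfrac43\Psi(t)+3 .
$$

**Theorem 3.** *Let $t>0$ and $\Psi(t)<\infty$. There are a probability measure $\Pi_t$ on $\mathbb R^{\mathbf X}$ and a random function $W$ on $\mathbf X$ such that*
$$
\mathbb EW(x)=0,\qquad\mathbb EW(x)^2\le v(t)\qquad\text{for every }x\in\mathbf X, \tag{8}
$$
*and the distribution $Q_D$ of $D+W$ satisfies*
$$
\operatorname{KL}(Q_D\|\Pi_t)\le\kappa(t)\qquad\text{for every }D\in U. \tag{9}
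$$

We will apply it through the Donsker–Varadhan inequality: for bounded measurable $h$,
$$
\int h\,dQ\le\operatorname{KL}(Q\|\Pi)+\ln\int e^h\,d\Pi, \tag{10}
$$
with equality when $dQ\propto e^h\,d\Pi$. For $g\in\mathbb R^{\mathbf X}$, let $\bar g$ be $g$ clipped to $[-1,1]$, and put
$$
L_n(g):=\sum_{i=1}^n(y_i-\bar g(x_i))^2 .
$$

## 3 Implications for statistical learning

### Entropy and shattering

Let $\mathcal H(\epsilon)$ be the supremum, over finitely supported $P$, of the logarithm of the least size of an $\epsilon$-net for $U$ in $\|\cdot\|_P$.

The sequential fat-shattering dimension $\operatorname{sfat}(\gamma)$ of [21] is the supremum of the integers $d$ with the following property. There are objects $x_n$ and reals $c_n$, $n\le d$, both depending on $\sigma_1,\dots,\sigma_{n-1}$, such that every $\sigma\in\{-1,1\}^d$ admits a rule $D_\sigma\in U$ with
$$
\sigma_n(D_\sigma(x_n)-c_n)\ge\gamma\qquad(n=1,\dots,d). \tag{11}
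$$
The ordinary dimension $\operatorname{fat}(\gamma)$ is defined in the same way, with $x_n$ and $c_n$ not depending on $\sigma$.

**Corollary 2.** *For $0<r<q$, the following are equivalent:*

1. $\operatorname{fat}(\gamma)=O(\gamma^{-r})$;
2. $\mathcal H(\epsilon)=O(\epsilon^{-r})$;
3. $R_{\rm iid}(N)=O(N^{r/(r+2)})$;
4. $R_{\rm adv}(N)=O(N^{r/(r+2)})$;
5. $\operatorname{sfat}(\gamma)=O(\gamma^{-r})$.

The new implications are those leading from the first three statements to the last two.

**Proof.** *1 ⇒ 2.* Rudelson and Vershynin ([23], Theorem 1.3) prove $\mathcal H(\epsilon)\le C\operatorname{fat}(c\epsilon)$ for every class such that $\operatorname{fat}(\lambda\gamma)\le\frac12\operatorname{fat}(\gamma)$ for some $\lambda>1$ and all $\gamma>0$. Suppose that $\operatorname{fat}(\gamma)\le A\gamma^{-r}$ for all $\gamma>0$. Add new objects $k=1,2,\dots$, and allow all extensions of the functions in $U$ with $|f(k)|\le(A/k)^{1/r}$. The dimension of the enlarged class lies between $\lfloor A\gamma^{-r}\rfloor$ and twice that number, so their theorem applies with $\lambda=4^{1/r}$.

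*2 ⇒ 3.* Apply Lemma 3 of §5 with $\Pi$ uniform on an $\epsilon$-net and $Q$ concentrated at the element nearest to $D$. Taking expectations gives
$$
R_{\rm iid}(N)\le8\mathcal H(\epsilon)+N\epsilon^2. \tag{12}
$$
Now put $\epsilon=N^{-1/(r+2)}$.

*3 ⇔ 4.* This is Corollary 1.

*3 ⇒ 5.* We have $\Psi(t)=O(t^{r/(r+2)})$ as $t\to\infty$. Hence some $t=O(\gamma^{-r-2})$ gives $v(t)\le\gamma^2/4$ and $\kappa(t)=O(\gamma^{-r})$. Given (11), put
$$
\Sigma(\sigma,g):=\sum_{n=1}^d\sigma_n\operatorname{sign}(g(x_n)-c_n),
$$
where $\operatorname{sign}0:=1$. By (8) and Chebyshev's inequality, each summand equals $1$ with $Q_{D_\sigma}$-probability at least $3/4$. Therefore (9) and (10) give
$$
d/4\le\kappa(t)+\ln\int e^{\Sigma(\sigma,g)/2}\,\Pi_t(dg).
$$
For fixed $g$ and uniformly distributed $\sigma$, the summands are independent fair signs. Averaging over $\sigma$ and using Jensen's inequality, we obtain
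$$
d/4\le\kappa(t)+d\ln\cosh\tfrac12\le\kappa(t)+d/8 .
$$
Thus $d\le8\kappa(t)$.

*5 ⇒ 1.* This follows from $\operatorname{fat}\le\operatorname{sfat}$. ∎

These equivalences do not pass through the supremum norm. For example, consider the linear rules $x\mapsto\langle w,x\rangle$ on the unit ball of $\ell^2$, with $\sum_kk^{2b}w_k^2\le1$ and $b>0$. Their entropy exponent in the supremum norm is $1/b$, whereas statement 2 holds with $r=1/(b+1/2)$.

### Sobolev spaces

Let $1\le p<\infty$ and $s>m/p$. The space $W^{s,p}([0,1]^m)$ has type $\min(p,2)$, and $\mathcal H(\epsilon)=O(\epsilon^{-m/s})$ by [3]. Our condition $r<q$ becomes $s>m/\min(p,2)$. For $p\le2$ it therefore holds throughout the range of the Sobolev imbedding theorem. The resulting average regret $O(N^{-2s/(2s+m)})$ is known [17, 20]. Corollary 2 shows that it is forced by the statistical rate and the type alone.

The wild spaces of [25] show that the threshold $1/2$ for $q=2$ cannot be raised. Take $m=1$ and $1/p<s<1/2$. By (12), $R_{\rm iid}(N)=O(N^{1/(2s+1)})$, and this exponent can be any number in $(1/2,1)$. On the other hand, $U$ contains all signed sums of $N$ disjoint bumps of width $1/N$ and height $cN^{-s}$, for a suitable $c>0$. Random labels at their centres force regret of order at least $N^{1-s}$, and $1-s>1/(2s+1)$.

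### Private estimation

A randomized estimator is *$\varepsilon$-differentially private* if changing one example changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. The prior of Theorem 3 plays the role that probabilistic representations play in private classification [1].

**Corollary 3.** *Let $\mathbf X$ be countable and $\varepsilon\in(0,1]$. There is an $\varepsilon$-differentially private estimator $\hat D$, using $N$ i.i.d. examples, such that*
$$
\mathbb E\|\hat D-D\|_P^2\le\frac{54\,\Psi(\varepsilon N)+48}{\varepsilon N}
$$
*for every distribution on $\mathbf X\times[-1,1]$ with marginal $P$ and regression function $D\in U$.*

Under the conditions of Corollary 2 and for fixed $\varepsilon$, this is again the rate $N^{-2/(2+r)}$.

**Proof.** We combine the exponential mechanism [18] with the standard analysis of Gibbs estimators [29]. Assume that $\Psi$ is finite, and let $t:=\varepsilon N$ and $\eta:=\varepsilon/8$. Draw $g$ from $d\hat\Pi\propto e^{-\eta L_N}d\Pi_t$ and output $\bar g$. Changing one example changes $L_N(g)$ by at most $4$, which gives privacy.

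Put $\Delta_g:=\bar g-D$ and $\ell_g(x,y):=(y-\bar g(x))^2-(y-D(x))^2$. Since $\eta\le1/8$ and $\eta\Delta_g^2\le1/2$, Hoeffding's lemma gives
$$
\mathbb E\bigl[e^{-\eta\ell_g}\mid x\bigr]\le e^{-(\eta-2\eta^2)\Delta_g(x)^2}\le1-\tfrac\eta2\Delta_g(x)^2 .
$$
So the function $h(g):=\frac{\eta N}2\|\Delta_g\|_P^2-\eta\sum_n\ell_g(x_n,y_n)$ satisfies $\mathbb Ee^{h(g)}\le1$ for every $g$. By (10) and Jensen's inequality,
$$
\frac{\eta N}2\,\mathbb E\|\hat D-D\|_P^2\le
\mathbb E\Bigl[\eta\int\sum_n\ell_g(x_n,y_n)\,\hat\Pi(dg)+\operatorname{KL}(\hat\Pi\|\Pi_t)\Bigr].
$$
The measure $\hat\Pi$ minimizes the expression in brackets. Replacing it by $Q_D$ bounds the right-hand side by $\eta Nv(t)+\kappa(t)$. Dividing by $\eta N/2$ gives the result. ∎

## 4 Sums of random prediction rules

Throughout this section $P$ is fixed and finitely supported. All random variables are *simple*, that is, they take finitely many values. Entropy $H$ and mutual information $I$ are measured with natural logarithms.

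### Describing a rule by a sample

A sample from $(P,D)$ is an approximate description of $D$, and $R_{\rm iid}$ controls both its accuracy and its information content. The link between cumulative risk and mutual information used here is classical [11, 27].

**Lemma 1.** *Let $S$ be a random element of $\mathcal F$ with $\mathbb E\|S\|_{\mathcal F}^2\le b^2$, where $b>0$. For every positive integer $M$ there is a random variable $Z$, jointly distributed with $S$, such that*
$$
I(S;Z)\le2\ln2+\tfrac43R_{\rm iid}(M),\qquad
\mathbb E\bigl\|S-\mathbb E[S\mid Z]\bigr\|_P^2\le\frac{4b^2R_{\rm iid}(M)}M .
$$

**Proof.** Put $J:=1+\lfloor\|S\|_{\mathcal F}/b\rfloor$ and $G:=S/(Jb)$. Then $G\in U$, $\mathbb EJ^2\le4$, and $\mathbb EJ\le2$. Comparing the distribution of $J$ with the weights $2^{-j}$ gives $H(J)\le2\ln2$.

Given $S$, draw $M$ examples from the source $(P,G)$. Let
$$
Z:=(J,x_1,y_1,\dots,x_M,y_M),\qquad
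G_n:=\mathbb E[G\mid J,x_1,y_1,\dots,x_{n-1},y_{n-1}].
$$
The object $x_n$ is independent of $S$ and the earlier examples. So, conditionally on $J$, no algorithm predicts $G(x_n)$ with smaller mean squared error than $G_n(x_n)$. An average over $G$ is at most the supremum over $U$, and hence (2) yields
$$
\sum_{n=1}^M\mathbb E\bigl[\|G-G_n\|_P^2\mid J\bigr]\le R_{\rm iid}(M). \tag{13}
$$
Each summand in (13) is at least $\mathbb E[\|G-\mathbb E[G\mid Z]\|_P^2\mid J]$. Multiplying by $J^2b^2/M$ and taking expectations proves the second assertion.

The relative entropy of a sign with mean $\alpha$ with respect to a sign with mean $\alpha'$ is at most their $\chi^2$-divergence, which is $(\alpha-\alpha')^2/(1-\alpha'^2)$. Since $|G_n|\le1/2$, the chain rule gives
$$
I(S;Z)=H(J)+\sum_{n=1}^MI(S;y_n\mid J,x_1,y_1,\dots,y_{n-1},x_n)
\le2\ln2+\frac43\sum_{n=1}^M\mathbb E\|G-G_n\|_P^2 .
$$
The first assertion now follows from (13). ∎

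### Making the error independent

The error $S-\mathbb E[S\mid Z]$ in Lemma 1 may depend strongly on $S$. For lattice quantizers such dependence is removed by dithering [28]. The next lemma, which is the main step of the paper, removes it by using independent copies of the rule itself. It relies on the sublinear growth of the entropy of a random walk in an abelian group (cf. [12]).

**Lemma 2.** *Let $D$ be a random element of $\mathcal F$, let $D_1,D_2,\dots$ be independent copies of it, and put*
$$
S_k:=\sum_{i=1}^{2^k}(D_i-\mathbb ED),\qquad k\ge0 .
$$
*Suppose that for each $k$ there is a random variable $Z_k$ with*
$$
I(S_k;Z_k)\le h_k,\qquad\mathbb E\bigl\|S_k-\mathbb E[S_k\mid Z_k]\bigr\|_P^2\le v_k .
$$
*Then for every $\epsilon>0$ there is a random element $W$ of $\mathcal F$, independent of $D$, such that*
$$
\mathbb EW=0,\qquad\mathbb E\|W\|_P^2\le\sum_{k\ge0}v_k,\qquad
I(D;D+W)\le\sum_{k\ge0}2^{-k}h_k+\epsilon .
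$$

**Proof.** Let $d$ be the number of values of $D$. Choose $n=2^K$ so large that $d\ln(n+1)\le\epsilon n$. For $B\subseteq\{1,\dots,n\}$ put $S_B:=\sum_{i\in B}(D_i-\mathbb ED)$.

For each $k<K$, partition $\{1,\dots,n\}$ into $n2^{-k}$ consecutive blocks of length $2^k$. For each such block $B$, generate $Z_B$ from $S_B$ according to the conditional distribution of $Z_k$ given $S_k$. Use independent randomization for different blocks. Let $\mathbf Z$ consist of all the $Z_B$ together with the total sum $S_K$, and let $\mathbf D:=(D_1,\dots,D_n)$.

The total sum is determined by how often each value of $D$ occurs, so $H(S_K)\le d\ln(n+1)\le\epsilon n$. Given $\mathbf D$, the total sum is fixed and the $Z_B$ are independent. Hence
$$
\begin{aligned}
I(\mathbf D;\mathbf Z)&=H(\mathbf Z)-H(\mathbf Z\mid\mathbf D)\\
&\le H(S_K)+\sum_B\bigl(H(Z_B)-H(Z_B\mid S_B)\bigr)
\le n\Bigl(\epsilon+\sum_{k<K}2^{-k}h_k\Bigr).
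\end{aligned}
$$
Since the $D_i$ are independent, $\sum_iI(D_i;\mathbf Z)\le I(\mathbf D;\mathbf Z)$. We can therefore fix an index $i$ with
$$
I(D_i;\mathbf Z)\le\epsilon+\sum_{k<K}2^{-k}h_k. \tag{14}
$$

The complement of $\{i\}$ is a disjoint union of blocks $B_0,\dots,B_{K-1}$, where $B_k$ is the sibling of the block of length $2^k$ containing $i$. Define
$$
W:=\sum_{k<K}\bigl(S_{B_k}-\mathbb E[S_{B_k}\mid Z_{B_k}]\bigr).
$$
The summands and $D_i$ are mutually independent, because they are built from disjoint sets of copies and separate randomizations. Each summand has mean zero. So $W$ is independent of $D_i$, has mean zero, and satisfies $\mathbb E\|W\|_P^2\le\sum_kv_k$.

Finally,
$$
D_i+W=\mathbb ED+S_K-\sum_{k<K}\mathbb E[S_{B_k}\mid Z_{B_k}]
$$
is a function of $\mathbf Z$. Thus $I(D_i;D_i+W)\le I(D_i;\mathbf Z)$. Since $D_i$ has the same distribution as $D$, inequality (14) completes the proof. ∎

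**Proposition 1.** *Let $t>0$ and $\Psi(t)<\infty$. For every random element $D$ of $U$ there is a random element $W$ of $\mathcal F$, independent of $D$, such that*
$$
\mathbb EW=0,\qquad\mathbb E\|W\|_P^2\le v(t),\qquad I(D;D+W)\le\kappa(t).
$$

**Proof.** Let $D_i'$ be further independent copies of $D$. By Jensen's inequality, symmetry, and (3),
$$
\bigl(\mathbb E\|S_k\|_{\mathcal F}^2\bigr)^{1/2}
\le\Bigl(\mathbb E\Bigl\|\sum_{i\le2^k}\sigma_i(D_i-D_i')\Bigr\|_{\mathcal F}^2\Bigr)^{1/2}
\le2T2^{k/q}.
$$
Apply Lemma 1 to $S_k$ with $b:=2T2^{k/q}$ and $M_k:=\lceil T^22^{k(1+2/q)}t\rceil$. The hypotheses of Lemma 2 then hold with
$$
h_k=2\ln2+\tfrac43R_{\rm iid}(M_k),\qquad v_k=\frac{16}t\,2^{-k}R_{\rm iid}(M_k). \tag{15}
$$
By (4), $\sum_kv_k=v(t)$ and $\sum_k2^{-k}h_k=4\ln2+\frac43\Psi(t)$. Take $\epsilon:=3-4\ln2>0$. ∎

## 5 Proof of Theorem 1

### Construction of the prior

The noise in Proposition 1 depends on $P$ and on the distribution of $D$. Its variance is linear in the distribution of the noise, and relative entropy is convex, so a minimax argument removes both dependences.

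We use the following standard properties of relative entropy [7, 10]. It is jointly convex and does not increase under measurable maps. On Euclidean spaces it is jointly lower semicontinuous under weak convergence. On a product space it is the supremum of the relative entropies of the finite-dimensional marginals.

**Proof of Theorem 3.** First fix non-empty finite sets $X_0\subseteq\mathbf X$ and $U_0\subseteq U$, and a number $\epsilon\in(0,1]$. Write $\omega_f$ for the translate of a measure $\omega$ by $f$. Let $\mathcal C$ be the set of pairs $(\omega,\Pi)$ of finitely supported probability measures on $\mathcal F$ such that $\omega$ has mean zero, $\operatorname{KL}(\omega_f\|\Pi)<\infty$ for all $f\in U_0$, and
$$
\int g(x)^2\,\Pi(dg)\le\frac14+\int w(x)^2\,\omega(dw)\qquad(x\in\mathbf X). \tag{16}
$$
This set is convex. It is non-empty, since we may take $\omega=\delta_0$ and $\Pi$ uniform on $U_0$. Consider the following finitely many convex functions on $\mathcal C$:
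$$
A_x:=\int w(x)^2\,\omega(dw)-v(t)\quad(x\in X_0),\qquad
B_f:=\operatorname{KL}(\omega_f\|\Pi)-\kappa(t)\quad(f\in U_0).
$$

We claim that some pair in $\mathcal C$ makes all of them smaller than $\epsilon$. Suppose not. The vectors that strictly dominate $((A_x),(B_f))$ at some point of $\mathcal C$ form an open convex set, and this set does not contain $(\epsilon,\dots,\epsilon)$. Separation gives a convex combination of our functions that is at least $\epsilon$ throughout $\mathcal C$. The functions are bounded below, so a small perturbation gives strictly positive weights with
$$
\sum_x\alpha_xA_x+\sum_f\beta_fB_f\ge\epsilon/2\quad\text{on }\mathcal C. \tag{17}
$$

Let $P$ be proportional to $(\alpha_x)$, and let $D$ have distribution proportional to $(\beta_f)$. Take $W$ from Proposition 1, and let $\omega$ and $\Pi$ be the distributions of $W$ and $D+W$. This pair belongs to $\mathcal C$, and
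$$
\sum_xP(x)A_x=\mathbb E\|W\|_P^2-v(t)\le0,\qquad
\sum_f\mathbb P(D=f)B_f=I(D;D+W)-\kappa(t)\le0 .
$$
This contradicts (17) and proves the claim.

Choose such a pair for every triple $(X_0,U_0,\epsilon)$. Direct the triples by increasing $X_0$ and $U_0$ and decreasing $\epsilon$, and fix an ultrafilter containing all tails of this directed set. For each finite $X_1\subseteq\mathbf X$, the marginals of $\omega$ and $\Pi$ on $\mathbb R^{X_1}$ eventually have bounded second moments, by the claim and (16). They therefore converge weakly along the ultrafilter.

The limits are consistent. By Kolmogorov's extension theorem they define the distribution of a random function $W$ and a measure $\Pi_t$. Bounded second moments imply uniform integrability, so the means remain zero. Lower semicontinuity gives the variance bound in (8). It also gives (9) for every finite-dimensional marginal, and hence (9) itself. ∎

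### The algorithm

Given a probability measure $\Pi$ on $\mathbb R^{\mathbf X}$, we use the exponentially weighted average [14]:
$$
\mu_n:=\frac{\int\bar g(x_n)\,e^{-L_{n-1}(g)/8}\,\Pi(dg)}{\int e^{-L_{n-1}(g)/8}\,\Pi(dg)}. \tag{18}
$$
The next lemma is standard, as is the device of applying it to a distribution centred at the benchmark rule [13].

**Lemma 3.** *For every sequence of examples and every probability measure $Q$ on $\mathbb R^{\mathbf X}$, the predictions (18) satisfy*
$$
\sum_{n=1}^N(y_n-\mu_n)^2\le\int L_N\,dQ+8\operatorname{KL}(Q\|\Pi).
$$

**Proof.** The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$. By Jensen's inequality,
$$
e^{-(y_n-\mu_n)^2/8}\ge\frac{\int e^{-L_n/8}\,d\Pi}{\int e^{-L_{n-1}/8}\,d\Pi}.
$$
Multiply over $n$, take logarithms, and apply (10) with $h=-L_N/8$. ∎

### Proof proper

The first inequality in (5) is immediate from the definitions. For the rest we may assume that $\Psi$ is finite.

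Suppose that, under $Q$, each $g(x)$ has mean $D(x)$ and variance at most $V$. Clipping does not increase the loss, so Lemma 3 gives
$$
\operatorname{Reg}_N(D)\le NV+8\operatorname{KL}(Q\|\Pi). \tag{19}
$$
For $D\in U$, take $\Pi=\Pi_N$ and $Q=Q_D$ from Theorem 3. The right-hand side of (19) is then at most
$$
Nv(N)+8\kappa(N)=\Bigl(16+\frac{32}3\Bigr)\Psi(N)+24,
$$
which proves (5).

For (6), let $\Pi_{ij}$, $i,j\ge0$, be the image of $\Pi_{4^i2^j}$ under $g\mapsto2^ig$. Run (18) with
$$
\Pi:=\sum_{i,j\ge0}\frac{\Pi_{ij}}{(i+1)(i+2)(j+1)(j+2)} .
$$
Given $D$ and $N$, put
$$
i:=\lceil\log_2\max(1,\|D\|_{\mathcal F})\rceil,\qquad j:=\lceil\log_2N\rceil,\qquad t':=4^i2^j .
$$
With $t$ as in (6), we have $t'\le t$ and $\max(i,j)+2\le\log_2t$. Let $W$ be the noise of Theorem 3 for $t'$, and let $Q$ be the distribution of $D+2^iW$. Its pointwise variance is at most $4^iv(t')\le16\Psi(t)/N$. Since $2^{-i}D\in U$,
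$$
\operatorname{KL}(Q\|\Pi)\le\kappa(t')+2\ln(i+2)+2\ln(j+2)\le\kappa(t)+4\ln\log_2t .
$$
Substituting into (19) gives (6). ∎

**Remark (convex classes).** Let $U$ be any non-empty convex set of functions satisfying (1), and put $q=T=1$ in (4). When applying the proof of Lemma 1 to $S_k$, omit $J$ and take $G:=\mathbb ED+2^{-k}S_k$. This is an average of elements of $U$, so it belongs to $U$. The information is then at most $\frac43R_{\rm iid}(M_k)$, and the squared error is at most $4^kR_{\rm iid}(M_k)/M_k$. Thus (15) remains valid. Lemma 2 and the construction of the prior do not use the norm, so Theorem 3 and inequality (7) hold for $U$.

**Remark (other losses).** Let the loss on round $n$ be a function $\lambda_n$ on $[-1,1]$ such that $e^{-\eta\lambda_n}$ is concave and $|\lambda_n'|,|\lambda_n''|\le C$. The logistic loss is an example. For $D\in U$ and $g=D+W$, we have pointwise
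$$
|\bar g-D|\le|W|,\qquad|\bar g-g|\le(|W|-\tfrac12)_+\le W^2/2 .
$$
Taylor's formula gives $\mathbb E\lambda_n(\bar g(x))\le\lambda_n(D(x))+C\,\mathbb EW(x)^2$. So exponential weighting with rate $\eta$ and the same prior $\Pi_N$ has regret at most $16C\Psi(N)+\kappa(N)/\eta$ to every $D\in U$.

## 6 Spaces at the threshold

We now prove Theorem 2. Pisier and Xu [19] interpolated between bounded variation and $\ell^\infty$ to obtain non-reflexive spaces of non-trivial type. We interpolate between a tree version of bounded variation and $\ell^2$, which also gives uniform convexity.

### The space

Let $\mathbf X$ be the set of finite binary strings. For $u\in\mathbf X$, let $\pi_u$ be the indicator of the set of prefixes of $u$, including $u$ and the empty string. Let $E_0$ consist of the complex functions $f=\sum_ua_u\pi_u$ with
$$
\|f\|_{E_0}:=\sum_u|a_u|<\infty .
$$
The coefficients are unique, since $a_u=f(u)-f(u0)-f(u1)$. Let $E_1:=\ell^2(\mathbf X)$. Both spaces imbed contractively in $\ell^\infty(\mathbf X)$.

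Put $\theta:=2/p$, so that $1/q=1-\theta/2$. Let $E:=[E_0,E_1]_\theta$ be the complex interpolation space, with $E:=E_0$ when $q=1$. We use three standard facts [2, 4].

- An operator with norms at most $M_0$ and $M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces.
- Over a finite set, $[L^{p_0}(E_0),L^{p_1}(E_1)]_\theta=L^{p_\theta}(E)$ isometrically, where $1/p_\theta=(1-\theta)/p_0+\theta/p_1$ and $1\le p_0,p_1\le\infty$.
- For $f\in E_0\cap E_1$, we have $\|f\|_E\le\|f\|_{E_0}^{1-\theta}\|f\|_{E_1}^\theta$.

Let $\mathcal F$ be the space of real-valued functions in $E$, with norm $2\|\cdot\|_E$. The evaluation functionals have norm at most $1$ on $E$, so $\mathcal F$ is a Banach space satisfying (1).

The map $(f_i)\mapsto\sum_i\sigma_if_i$ is a contraction from $\ell_n^1(E_0)$ to $L^2(E_0)$ and from $\ell_n^2(E_1)$ to $L^2(E_1)$. It is therefore a contraction from $\ell_n^q(E)$ to $L^2(E)$. This gives (3) with $T=1$.

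The map $(f,g)\mapsto(f+g,f-g)$ has norm $1$ from $\ell_2^1(E_0)$ to $\ell_2^\infty(E_0)$, and norm $\sqrt2$ on $\ell_2^2(E_1)$. For $q>1$ it therefore has norm at most $2^{1/p}$ from $\ell_2^q(E)$ to $\ell_2^p(E)$. For unit vectors this gives Clarkson's inequality [6] in the form $\|f+g\|^p+\|f-g\|^p\le2^p$. Hence
$$
\delta_{\mathcal F}(\epsilon)\ge1-\bigl(1-(\epsilon/2)^p\bigr)^{1/p}\ge(\epsilon/2)^p/p .
$$

### The i.i.d. regret

Fix $P$. Below, entropy means the logarithm of the covering number in $\|\cdot\|_P$, and $C$ denotes absolute constants.

Associate with each string $x$ its open dyadic interval $(l_x,r_x)\subseteq(0,1)$, and let $m_x$ be the midpoint. Then $x$ is a prefix of $u$ exactly when $m_u\in(l_x,r_x)$. So every real $f$ in the unit ball of $E_0$ has the form
$$
f(x)=\sum_{u:\,m_u<r_x}a_u-\sum_{u:\,m_u\le l_x}a_u .
$$
Splitting the $a_u$ by sign expresses $f$ as a signed sum of four monotone $[0,1]$-valued functions, each of $r_x$ or of $l_x$. Such monotone functions have $\epsilon$-entropy at most $C/\epsilon$ in $L^2$ of any probability measure ([24], Theorem 2.7.5). The real unit ball of $E_0$ therefore has $\epsilon$-entropy at most $C/\epsilon$.

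In $L^2(P)$, the real unit ball of $E_1$ is an ellipsoid with semi-axes $\sqrt{P(x)}$. Its Gaussian width is at most $1$. By Sudakov's inequality ([16], Theorem 3.18), its $\epsilon$-entropy is at most $C/\epsilon^2$.

For $\tau>0$, give $E_0+E_1$ the norm
$$
\inf\{\|f_0\|_{E_0}+\tau\|f_1\|_{E_1}:f=f_0+f_1\}.
$$
By interpolation, the inclusion of $E$ in this space has norm at most $\tau^\theta$. Hence each $f\in U$ splits as $f_0+f_1$ with $\|f_0\|_{E_0}\le\tau^\theta$ and $\|f_1\|_{E_1}\le\tau^{\theta-1}$. Taking real parts preserves these bounds. Consequently,
$$
\mathcal H(\epsilon)\le C\bigl(\tau^\theta\epsilon^{-1}+\tau^{2\theta-2}\epsilon^{-2}\bigr).
$$
The choice $\tau=\epsilon^{-q/2}$ gives $\mathcal H(\epsilon)=O(\epsilon^{-q})$. By (12), $R_{\rm iid}(N)=O(N^{q/(q+2)})$.

### The adversarial regret

Let $u_0$ be the empty string. On round $n$, Reality presents $x_n:=u_{n-1}1$ and draws $y_n$ as an independent fair sign. It then sets $u_n:=u_{n-1}1$ if $y_n=1$, and $u_n:=u_{n-1}0$ otherwise. After $N$ rounds,
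$$
\pi_{u_N}(x_n)=\frac{1+y_n}2\quad(n\le N),\qquad
\|\pi_{u_N}\|_E\le(N+1)^{\theta/2}=(N+1)^{1/p}.
$$
Put $\gamma:=\frac12(N+1)^{-1/p}$. Then the rule $D:=\gamma\pi_{u_N}$ belongs to $U$. Its expected loss on each round is
$$
\tfrac12+\tfrac12(1-\gamma)^2\le1-\tfrac34\gamma,
$$
whereas Predictor's expected loss is at least $1$. Since $p>2$,
$$
R_{\rm adv}(N)\ge\tfrac38N(N+1)^{-1/p}\ge N^{1/q}/4 .
$$
This completes the proof of Theorem 2. ∎

**Remark.** By [22], the bound $\mathcal H(\epsilon)=O(\epsilon^{-q})$ with $q<2$ gives excess risk $O(N^{-2/(2+q)})$ for every i.i.d. source, even an unknown and misspecified one. The gap in Theorem 2 therefore cannot be attributed to misspecification or to ignorance of $P$.
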